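# Small contracted networks suffice: minimum cost flow in linear time from a nearly optimal basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Contraction-Expansion algorithm for minimum cost flows hides a forest of arcs, prices on the contracted network, and expands it until, in the worst case, nothing remains hidden. We ask how much expansion is needed when the hidden arcs are nearly the right ones. Suppose we are given a number $k$ and a basis, feasible or not, that disagrees with the reduced cost signs of some optimal dual solution on at most $k$ of the $m$ arcs. For arbitrary real data, a deterministic expansion scheme then finds an optimal flow using $O(k\log m)$ contracted networks of $k^{O(1)}\log m$ nodes each. The algorithm is strongly polynomial and runs in $O(m+k^{O(1)})$ time, which is linear for $k$ up to a small power of $m$. Moreover, once a feasible basis has been preprocessed in $O(m\log m)$ time, a feasible scenario that changes at most $k$ arcs and nodes, and leaves at most $k$ disagreements, is solved exactly in $(k\log m)^{O(1)}$ time. The exponents are large, and the bound $k$ is assumed rather than verified.

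**Keywords:** Minimum cost flow, contracted network, expansion scheme, reoptimization, strongly polynomial algorithm

## 1 Introduction

One attraction of the network simplex algorithm is that it can restart from the basis of a related instance. A basis that is a few exchanges away from optimal may nevertheless lead to many pivots.

The contracted network of Gauthier et al. (2017) suggests another way to use such a basis. Their algorithm hides a forest and searches for negative cycles among the remaining arcs. Strong polynomiality is obtained by expanding, if necessary all the way to the minimum mean cycle-canceling algorithm (MMCC) of Goldberg and Tarjan (1989). Yet if only $k$ arcs of a hidden spanning tree have nonzero optimal reduced costs, a contracted network with $k+1$ nodes already certifies optimality. Can an algorithm that does not know these arcs work exclusively on contracted networks of comparable size?

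This paper shows that it can, provided $k$ also counts the misjudged arcs outside the tree. Small contracted networks can be assembled without scanning all arcs. We thereby obtain a running time of $O(m+k^{O(1)})$ (Theorem 1), and of $(k\log m)^{O(1)}$ after preprocessing when few data change (Theorem 2).

For comparison, the strongly polynomial algorithm of Orlin (1993) takes $O(m\log n\,(m+n\log n))$ time on $n$ nodes. The almost-linear algorithm of Chen et al. (2025) and the near-linear one of Wice (2026) require integer data, and their bounds depend on its magnitude. Linear time is known when the number of nodes is fixed (Zemel 1984). Warm-start analyses for matchings and flows multiply the cost of at least one pass over the network by a norm of the prediction error (Dinitz et al. 2021, Sakaue and Oki 2022, Polak and Zub 2022, Davies et al. 2023). Our error is a count of arcs, and it enters additively. We know of no earlier bound of this form for minimum cost flows.

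Several ideas are borrowed. Identifying part of an optimal support by rounding at the dominant scale goes back to Tardos (1985) and Orlin (1993). Gaining a fixed fraction of the gap through flow decomposition is classical, see Barahona and Tardos (1989). Charging each unsuccessful round to one of a few essential constraints follows Clarkson (1995). Graur et al. (2023) exploit a sparse optimum in the related setting of submodular minimization.

Section 2 defines the error of a basis and the contracted network. Section 3 gives a pricing rule whose rate depends only on $k$. Section 4 turns it into an exact algorithm that retrieves only $k^{O(1)}$ arcs. Section 5 presents the expansion scheme and its complexity analysis, and Section 6 concludes.

Our purpose is theoretical. We have not optimized the exponents and report no computations.

## 2 Network problem

Let $G=(N,A)$ have $n$ nodes and $m$ arcs, with multiarcs allowed. We consider a feasible instance of

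$$\min\ \mathbf c^\intercal\mathbf x\quad\text{s.t.}\quad \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=b_i\quad(i\in N),\qquad \boldsymbol\ell\le\mathbf x\le\mathbf u, \tag{1}$$

with finite real data. Time means arithmetic operations and comparisons. The reduced cost of $(i,j)$ under potentials $\boldsymbol\pi$ is $c_{ij}-\pi_i+\pi_j$, and the cost of a circulation equals its reduced cost. Standard facts are found in Ahuja et al. (1993).

### 2.1 Misjudged arcs

A *basis* is a partition $(P,L,U)$ of $A$ in which $P$ is a spanning tree. Its basic solution puts $L$ at the lower bounds and $U$ at the upper bounds. The basis is *feasible* if the resulting tree flows respect their bounds.

**Definition 1** *Given an optimal dual solution $\boldsymbol\pi^*$, an arc is* misjudged *if it lies in $P$ and has nonzero reduced cost, lies in $L$ and has non-positive reduced cost, or lies in $U$ and has non-negative reduced cost. The basis is* $k$-close *if at most $k$ arcs are misjudged for some $\boldsymbol\pi^*$.*

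We assume $k\ge2$. If an optimal basis has no zero nonbasic reduced cost, every basis within $p$ pivots of it is $2p$-close. Primal degeneracy is unrestricted. A hidden forest with $q$ trees can be completed by $q-1$ arcs of zero capacity, which adds at most $q-1$ to $k$.

Closeness does not bound the number of cancellations of the existing algorithms. Send one unit along hidden arcs $(1,2),(2,3)$ of cost $0$ and capacity $2$. Add empty arcs $(2,1),(3,2)$ of cost $-4$ and capacity $2$, and $q$ empty arcs $(3,1)$ of cost $-7$ and capacity $1/q$. This basis is $4$-close. Both MMCC and Dantzig's rule first saturate all $q$ parallel arcs, one at a time.

### 2.2 Residual form

**Proposition 1** *In $O(m)$ time, an instance with a $k$-close basis can be extended by at most $2k$ artificial arcs to an instance with a feasible $3k$-close basis and the same optimal flows.*

**Proof.** Measure flows relative to the basic solution and root $P$. Let $[\ell_v,u_v]$ be the allowed range of the flow from $v$ to its parent. Working upward, set

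$$I_v:=\Big(\sum_{v'\text{ child of }v}I_{v'}\Big)\cap[\ell_v,u_v],$$

where an empty sum is $\{0\}$. If the intersection is empty, call $v$ a *break* and set $I_v:=[\ell_v,u_v]$. Working downward then gives tree flows that respect the bounds and are conserved except at the breaks and the root.

Cut the tree above every break. The component topped by a break contains an end of a misjudged arc of $L\cup U$. Otherwise the tree flows of an optimal solution would be conserved at all its nodes and, by induction, the intersection at the break would be nonempty. There are thus at most $2k$ breaks.

Let $c_{\max}:=1+\max|c_{ij}|$. Sort the entries of $\boldsymbol\pi^*$ and shrink to $2c_{\max}$ every larger gap between consecutive entries. No reduced cost changes sign, so $\boldsymbol\pi^*$ remains optimal. Carry the imbalance of each break to or from the root on a saturated artificial arc of cost $2nc_{\max}$, placed in $U$. These arcs have positive reduced cost. Hence $\boldsymbol\pi^*$ is optimal for the extended instance, and no optimal flow uses them. □

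Rename $3k$ as $k$. Measure flows relative to the feasible basic solution, and adjust costs by potentials so that they vanish on $P$. Each arc outside $P$ has one residual direction $(i,j)$, with capacity $r$, cost $d$ and optimal reduced cost $\bar d$. Replace it by a tree arc $(i,v)$ of cost $0$ and bounds $[0,r]$, followed by an uncapacitated arc $(v,j)$ of cost $d$, where $v$ is a new node. Setting $\pi^*_v:=\pi^*_i+\min\{0,\bar d\}$ gives these two arcs the reduced costs $\min\{0,\bar d\}$ and $\max\{0,\bar d\}$.

The result is a circulation problem of size $O(m)$ in *residual form*. It has a spanning tree $P$ of *hidden* arcs, with zero costs and bounds $\ell_e\le0\le u_e$, and a set $E$ of *visible* arcs with bounds $[0,\infty)$. From now on, hidden bounds may be infinite. The instance has the following property.

**Definition 2** *An instance in residual form is* $k$-sparse *if it has an optimal dual solution $\boldsymbol\pi^*$ such that*

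- *among the reduced costs $s_j\ge0$, $j\in E$, at most $k$ are zero, and*
- *at most $k$ hidden arcs have nonzero reduced cost.*

*The visible arcs with $s_j=0$ are* tight. *The hidden arcs with nonzero reduced cost are* binding.

All reduced costs below refer to $\boldsymbol\pi^*$, which the algorithm does not know. In the analysis, each binding arc $e$ is oriented so that its reduced cost is $-\lambda_e<0$. By complementary slackness, a feasible circulation is optimal exactly when its visible flow lies on tight arcs and it saturates every binding arc.

### 2.3 Decompositions and skeletons

A *vector* assigns a flow to every arc, without requiring conservation. The *excess* of a node is its inflow minus its outflow, and the *total excess* is the sum of the positive excesses. A *part* of a vector has every entry between zero and the corresponding entry of that vector. If $\mathbf x$ and $\mathbf x'$ respect the bounds, so does $\mathbf x+\mathbf g$ for every part $\mathbf g$ of $\mathbf x'-\mathbf x$.

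Every vector decomposes into parts that are simple cycles, or simple paths from negative to positive excess. The path weights add up to the total excess, and the weights can be chosen integral if the vector is integral. If the vector uses $p$ arcs outside $P$ and has $q$ nonzero excesses, then $p+q$ terms suffice. To see this, join the $q$ nodes to an extra node and observe that each extracted cycle lowers the dimension of the cycle space of the support.

The *skeleton* of a node set $X$ consists of $X$ and the nodes of degree at least three in the smallest subtree of $P$ containing $X$. It has at most $2|X|$ nodes. A skeleton $V$ cuts that subtree into at most $|V|$ paths, called *segments*. On each segment we fix two *bottlenecks*, namely an arc of least residual capacity in each direction.

The components of $P-V$ are *cells*. Each cell is adjacent to at most two nodes of $V$, which gives the following property.

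**(C)** Suppose a cell contains no node of nonzero excess and no end of a flow-carrying arc outside $P$. Then the flow is constant along the segment crossing the cell, if there is one, and is zero on every other hidden arc with an end in the cell.

In particular, if the arcs of a set $K$ and all nonzero excesses are located on $V$, a flow problem on $P\cup K$ has size $O(|V|+|K|)$ once the bottlenecks are known.

### 2.4 Contracted network

A *walk* traverses visible arcs forward and hidden arcs in either direction, with each maximal hidden stretch being a simple path. Its *hops* are its arcs outside $P$. Its *width* is the least residual capacity of its hidden arcs at the current vector. We access $E$ only through two queries.

- **(W1)** Find a cheapest walk of width at least $w$ with a given limit of at most $2k$ hops, either between two given nodes or closed.
- **(W2)** Find a widest closed walk of negative cost with at most $k$ hops.

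A query may supply $k^{O(1)}$ extra arcs, which count as hops.

Suppose that only the arcs of a set $R\subseteq P$, called *expanded*, have finite bounds. The *contracted network* $H(R)$ is obtained by contracting each component of $P\setminus R$. It keeps the arcs of $R$ and one cheapest visible arc for each ordered pair of components, loops included. This is the dominance rule of Gauthier et al. (2017). Travel within a component is free and unlimited, so both queries can be answered on $H(R)$ by dynamic programming over the number of hops. For (W2), every possible width is tried. The time is polynomial in $|R|$ and $k$.

## 3 Pricing properties

Section 3.1 defines an improvement step that brings in at most $2k$ arcs. Section 3.2 shows that its progress toward a sparse target does not deteriorate as such arcs accumulate. We use the constants

$$\nu:=Ck^8,\qquad \Lambda:=\nu^9,\qquad B:=k\Lambda^{k+2},\qquad \eta:=\frac1{72k^4},\qquad \tau:=\Big\lceil\frac{2\ln B}{\eta}\Big\rceil .$$

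Since $\tau=O(k^5\log\nu)$, we can fix an absolute integer $C\ge12$ such that $32k^2\tau\le\nu$. Note that $(1-\eta)^\tau\le B^{-2}$.

### 3.1 Candidates and moves

Let $K$ be a set of additional *listed* arcs, each with lower bound zero and finite capacity. Their ends lie in a skeleton $V$ of at most $\nu$ nodes, called *terminals*. Some listed arcs are *temporary*, and $D(\mathbf x)$ denotes their total flow. The current vector $\mathbf x$ respects the bounds, is zero on $E$, and has nonzero excesses only at terminals.

For a width $w$ and distinct terminals $u,v$, compute a cheapest residual flow of value $w$ from $u$ to $v$ on $P\cup K$ that increases no temporary arc. If it exists, represent it by an extra arc $(u,v)$, called a *link*, whose cost is that of the flow divided by $w$.

For every power of two $w\in[\nu^{-2},B]$, apply (W1) with these links, width $w$ and $2k$ hops. Do so once for each ordered pair of terminals and once for closed walks. The arcs of $E$ on any one answer form a *candidate*. The empty set is also a candidate.

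A *move* selects a candidate and lists a parallel copy, of capacity $B$, of each of its arcs. It adds their ends to $V$ and completes the skeleton. It then replaces $\mathbf x$ by any vector that respects the bounds, has the same excesses, and is zero on $E$.

### 3.2 Progress toward a sparse target

**Proposition 2** *Let $\tilde{\mathbf x}$ respect the bounds and have the same excesses as $\mathbf x$. Suppose it is zero on temporary arcs and uses at most $k$ arcs of $E$, each with flow at most $B$.*

*(a) If $\tilde{\mathbf x}-\mathbf x$ is integral and $\Gamma:=\mathbf c^\intercal(\mathbf x-\tilde{\mathbf x})>0$, some move lowers the cost by at least $\eta\Gamma$.*

*(b) If $D(\mathbf x)\ge1$, some move lowers $D$ by at least $\eta D(\mathbf x)$ and raises the cost by at most $\max\{0,\mathbf c^\intercal\mathbf g\}$, where $\mathbf g$ is a circulation that is a part of $\tilde{\mathbf x}-\mathbf x$.*

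**Proof.** Decompose $\tilde{\mathbf x}-\mathbf x$ into cycles, and let $\mathbf g_0$ be the sum of those avoiding $E$. Cut the others at their arcs of $E$. This leaves simple paths in $P\cup K$, each from the head of an arc $j\in E$ to the tail of an arc $j'\in E$.

The *type* of such a path consists of $(j,j')$ together with its first and last terminals, if it has any. The path stays within one cell before its first terminal and within one cell after its last. Each pair $(j,j')$ therefore has at most $2\cdot2+1=5$ types. Paths of one type differ only between their first and last terminals.

Form a multigraph whose nodes are the at most $k$ arcs $j$ and whose arcs are the types. The total weights of the types form a circulation on it, which is a sum of at most $5k^2$ simple cycles. Give each of these cycles its proportional share of the paths of each type it contains. This expresses $\tilde{\mathbf x}-\mathbf x$ as a sum of at most $6k^2$ parts, including $\mathbf g_0$, all of them circulations.

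Each part $\mathbf g\ne\mathbf g_0$ sends some amount $\omega\le B$ around a closed sequence. The sequence consists of at most $k$ arcs of $E$, some hidden paths, and at most $k$ flows of value $\omega$ between terminals. Every ingredient is itself a part of $\tilde{\mathbf x}-\mathbf x$, so it respects the residual capacities and increases no temporary arc. Let $w$ be the power of two in $(\omega/2,\omega]$. Scale $\mathbf g$ by $w/\omega$ and replace its terminal flows by links. This yields a closed walk with at most $2k$ hops, width at least $w$, and cost at most $\mathbf c^\intercal\mathbf g/\omega$.

(a) Some part $\mathbf g$ costs at most $-\Gamma/(6k^2)$. If it is $\mathbf g_0$, then $\mathbf x+\mathbf g_0$ is the required move. Otherwise, taking the decompositions integral, we have $\omega\ge1$, so width $w$ is tried. Send $w$ units along the closed walk returned for that width, replacing links by their flows and arcs of $E$ by copies. The resulting circulation $\mathbf h$ satisfies

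$$\mathbf c^\intercal\mathbf h\le (w/\omega)\,\mathbf c^\intercal\mathbf g. \tag{2}$$

It is a sum of at most $6k$ vectors, one per hop or hidden stretch, each of which can be added to $\mathbf x$ by itself without violating a bound. By convexity, $\mathbf x+\mathbf h/(6k)$ is a move. It gains at least $\Gamma/(72k^3)$.

(b) Some part $\mathbf g$ lowers $D$ by at least $D(\mathbf x)/(6k^2)$, and again we may assume $\mathbf g\neq\mathbf g_0$. One of its terminal flows, say from $u$ to $v$, lowers $D$ by at least $D(\mathbf x)/(6k^3)$. A simple path has fewer than $\nu$ temporary arcs, so $\omega\ge1/(6k^3\nu)\ge2\nu^{-2}$ and width $w$ is tried.

Keep this terminal flow, scaled by $w/\omega$, and close it with $w$ units on the walk returned from $v$ to $u$. The rest of $\mathbf g$ gives a competing walk, so the resulting circulation $\mathbf h$ satisfies (2). It has at most $4k+2\le6k$ ingredients, none of which increases a temporary arc. Hence $\mathbf x+\mathbf h/(6k)$ is a move that lowers $D$ by at least $D(\mathbf x)/(72k^4)$. □

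## 4 Sparse algorithm

Geometric convergence is not enough for real data, since the reduced costs $s_j$ may occupy as many scales as there are arcs. Section 4.1 introduces phases that skip these scales and visit only those of the binding arcs. Section 4.2 analyzes one phase. Section 4.3 shows that $k+1$ phases reveal a new tight arc.

### 4.1 Phases

A phase receives a unit of flow $\theta$, a skeleton $V$, and a vector $\mathbf f$ supported on $P$. The vector respects the bounds and has nonzero excesses only on $V$. Within the phase, all flows are measured in units of $\theta$.

> 1. For terminals $u$ of positive and $v$ of negative excess, let $d_{uv}$ be the least cost of a walk from $u$ to $v$ with at most $k$ hops and width at least $1$ at $\mathbf f$. Omit pairs without such a walk.
> 2. Compute a cheapest transportation plan $\mathbf t$ for the costs $d_{uv}$ that exceeds no node's excess or deficit and ships all but at most $2\nu$ of the total excess.
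> 3. For each pair with $t_{uv}>4\nu$, list two arcs $(u,v)$ of cost $d_{uv}$: a saturated temporary arc of capacity $\lfloor t_{uv}\rfloor$ and an empty *spare* arc of capacity $\nu^4$. Together with $\mathbf f$, this defines $\mathbf x:=\mathbf x^{\rm s}$. For the rest of the phase, tighten the hidden bounds by rounding the residual capacities at $\mathbf f$ down to integers.
> 4. While $D(\mathbf x)\ge1$, make a cheapest move among those that lower $D$ by at least $\eta D(\mathbf x)$.
> 5. Raise the spare capacities by $1$, transfer the remaining temporary flow to the spare arcs, and delete the temporary arcs. Reoptimize on $P\cup K$ with the same excesses, then make $\tau$ cheapest moves. Always choose $\mathbf x-\mathbf x^{\rm s}$ integral.
> 6. Pass $V$ and the hidden flows of $\mathbf x$ to the next phase, discarding the listed arcs.

**Figure 1:** A phase

The integral choices in Step 5 exist because all bounds are integral relative to $\mathbf x^{\rm s}$.

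### 4.2 Phase analysis

We make the following assumptions, which are verified in Section 4.3.

- All $s_j$ are non-negative, and there are at most $k$ binding arcs.
- Some optimal circulation $\mathbf x^*$ uses at most $k$ visible arcs, each with flow at most $B$.
- The total excess of $\mathbf f$ is at most $\nu B$, and $|V|\le\nu$ throughout.

Call a binding arc *loose* if its forward residual capacity at $\mathbf f$ is at least $1$. Let $\lambda$ be the largest $\lambda_e$ of a loose arc, or $0$ if there is none.

**Proposition 3** *The transportation problem is feasible, and every temporary or spare arc has a reduced cost of absolute value at most $\nu^2\lambda$.*

**Proof.** Write $\bar d_{uv}:=d_{uv}-\pi^*_u+\pi^*_v$. A walk of Step 1 has at most $k+1$ hidden stretches, and only loose arcs contribute negatively to its reduced cost. Thus

$$\bar d_{uv}\ge-k(k+1)\lambda\ge-\nu\lambda. \tag{3}$$

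Decompose $\mathbf x^*-\mathbf f$ into at most $k+\nu\le2\nu$ paths and cycles. The paths of weight at least $1$ are admissible in Step 1 and define a feasible plan $\mathbf t^*$. Their visible arcs are tight, and they traverse binding arcs only forward. Hence $\bar d_{uv}\le0$ whenever $t^*_{uv}>0$.

Now let $t_{uv}>4\nu$ and $t^*_{uv}=0$. Both plans leave at most $2\nu$ unshipped, so the paths in a decomposition of $\mathbf t-\mathbf t^*$ weigh at most $4\nu$ in total. The pair $(u,v)$ therefore occurs forward on a cycle of that decomposition. Subtracting the cycle from $\mathbf t$ gives a feasible plan, so the cycle has non-positive cost. Its backward pairs are used by $\mathbf t^*$, so the reduced costs of its at most $\nu$ forward pairs have a non-positive sum. By (3), $\bar d_{uv}\le\nu^2\lambda$. □

**Proposition 4** *Step 4 ends after at most $\tau$ moves. The final vector $\mathbf x$ satisfies*

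$$\sum_{\text{copies }j}s_jx_j+\sum_{\text{binding }e}\lambda_e\hat r_e\ \le\ 2\nu^8\lambda, \tag{4}$$

*where $\hat r_e$ is the forward residual capacity under the tightened bounds. Deleting the spare arcs from $\mathbf x$ leaves a total excess of at most $\Lambda$.*

**Proof.** We first build a target. The total excess of $\mathbf x^{\rm s}$ is at most $2\nu+4\nu^3$. Decompose $\mathbf x^*-\mathbf x^{\rm s}$ into at most $k+\nu^2+\nu$ terms. Discard the paths, round the cycle weights down, and add the result to $\mathbf x^{\rm s}$. The vector obtained is within $\nu^4$ of $\mathbf x^*$ on every arc. Move its temporary flows to the spare arcs and call it $\tilde{\mathbf x}$.

On a hidden arc, $\tilde x_e-f_e$ is an integer between $0$ and $x^*_e-f_e$, so $\tilde{\mathbf x}$ respects the tightened bounds. It is zero on all copies and is a valid target for Proposition 2 throughout the phase. A binding arc that is not loose has the tightened upper bound $f_e$, and $\tilde x_e=f_e$.

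Next we bound the cost of Step 4. By Proposition 2(b), its moves exist. Since $D(\mathbf x^{\rm s})\le\nu B<B^2$, there are at most $\tau$ of them, so the phase lists at most $4k\tau<\nu$ copies. The temporary and spare arcs have total capacity at most $2\nu B$. The flow on a hidden arc is bounded by the total excess plus the total flow outside $P$. It is therefore at most $4\nu B$ in absolute value, both in the iterates and in $\tilde{\mathbf x}$.

Consider the reduced cost of a circulation $\mathbf g$ that is a part of $\tilde{\mathbf x}-\mathbf x$. Arcs of $E$ contribute zero because those used are tight. Copies can only decrease, and binding arcs that are not loose can only increase, so neither contributes positively. By Proposition 3, the loose, temporary and spare arcs contribute at most

$$8k\nu B\lambda+2\nu^3B\lambda\le3\nu^3B\lambda .$$

The same bound applies to $\mathbf c^\intercal(\mathbf x^{\rm s}-\tilde{\mathbf x})$, to which only these arcs contribute. After Step 4, Proposition 2(b) thus gives

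$$\mathbf c^\intercal(\mathbf x-\tilde{\mathbf x})\le3(\tau+1)\nu^3B\lambda\le B^2\lambda .$$

Step 5 never increases the cost. By Proposition 2(a), it ends with $\mathbf c^\intercal(\mathbf x-\tilde{\mathbf x})\le\lambda$.

Write this last inequality in reduced costs. At $\tilde{\mathbf x}$, the tightened residual capacity is at most $\nu^4$ on loose arcs and zero on the other binding arcs. There are at most $\nu^2$ spare arcs, each of capacity $\nu^4+1$. The left side of (4) is consequently at most

$$\lambda+k\nu^4\lambda+\nu^4(\nu^4+1)\lambda\le2\nu^8\lambda.$$

Finally, the total excess without the spare arcs is at most $\nu^4+\nu^2(\nu^4+1)\le\Lambda$. □

### 4.3 Identification of tight arcs

> 1. Set $J:=\emptyset$.
> 2. Compute an optimal basic circulation $\mathbf x^J$ on $P\cup J$. For Steps 3 and 4, measure flows relative to $\mathbf x^J$, and add to $E$ an uncapacitated reverse, of opposite cost, of each arc of $J$ with positive flow.
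> 3. Apply (W2). If no such walk has positive width, return $\mathbf x^J$. Otherwise let $\rho$ be the width found.
> 4. Starting from $\mathbf f:=\mathbf 0$ and $V:=\emptyset$, run phases $h=0,\dots,k$ with units $\theta_h:=\rho\Lambda^{h-k-2}$.
> 5. Add to $J$ every original visible arc that has a copy carrying flow in the final vector of phase $k$. Go to Step 2.

**Figure 2:** Sparse algorithm

**Proposition 5** *On a $k$-sparse instance, however ties are broken, the sparse algorithm returns an optimal circulation after at most $k$ executions of Step 4.*

**Proof.** Assume inductively that $J$ contains only tight arcs. The reverse arcs then have reduced cost zero.

Take an optimal circulation and decompose its difference from $\mathbf x^J$ into at most $k$ cycles. Each has at most $k$ hops and non-positive cost. Discarding those of zero cost leaves an optimal circulation $\mathbf x^*$. If Step 3 returns, no cycle remains and $\mathbf x^J$ is optimal.

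Otherwise, each remaining cycle has weight at most $\rho$. Relative to $\mathbf x^J$, the circulation $\mathbf x^*$ thus uses at most $k$ visible arcs, each with flow at most $k\rho=B\theta_0$. The walk found has negative reduced cost, so it traverses some binding arc $e_0$ forward. In particular, $\rho$ is finite.

The phases list at most $4k(k+1)\tau$ copies in total, so $|V|\le32k^2\tau\le\nu$. The vector passed on by a phase has total excess at most $4k\tau B+\Lambda\le\nu B$, and the unit only grows. All assumptions of Section 4.2 hold.

Suppose a phase has $\lambda>0$. By (4), each binding arc with $\lambda_e\ge\lambda$ ends with a true residual capacity below $2\nu^8+1\le\Lambda$. It is not loose in the next phase, so $\lambda$ strictly decreases. If $\lambda=0$, then (4) shows that every copy carrying flow has reduced cost zero and that every binding arc has residual capacity below $1$. In that case $\lambda$ stays zero. There are at most $k$ positive values $\lambda_e$, so phase $k$ has $\lambda=0$, and Step 5 adds only tight arcs.

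It remains to show that $J$ grows. Let $\mathbf y$ be the final vector of phase $k$ without its spare arcs, and suppose it uses only copies of arcs of $J$ and of their reverses. In this phase $\rho$ equals $\Lambda^2$ units. Hence $y_{e_0}>\Lambda^2-1$, and $y_e>-1$ on every binding arc.

In a decomposition of $\mathbf y$, the paths weigh at most $\Lambda$ in total, and the cycles traversing some binding arc backward weigh at most $k$. As $\Lambda^2-1>\Lambda+k$, some cycle traverses $e_0$ forward and no binding arc backward. This is a negative residual cycle of $\mathbf x^J$ on $P\cup J$, a contradiction. □

We shall also run the algorithm on instances that are not $k$-sparse. The run is then stopped as soon as it departs from the behavior just proved. This happens when a required optimum or move does not exist, $\rho$ is infinite, a phase needs more than $\tau$ moves in its Step 4, or $J$ fails to grow or exceeds $k$ arcs.

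Every run therefore makes $k^{O(1)}$ walk queries, whatever the size of the network. Call a node *marked* if it is an end of a visible arc in some answer. A run marks $k^{O(1)}$ nodes.

## 5 Expansion algorithm

Section 5.1 runs the sparse algorithm on contracted networks and uses the marked nodes to decide what to expand. Section 5.2 gives the complexity analysis, and Section 5.3 treats changes in the data.

### 5.1 Expansion scheme

Let the instance be $k$-sparse with $n'=O(m)$ nodes. Fix a centroid decomposition of $P$. It removes a node leaving components of at most half the size, and recurses on these components. We maintain the set $Z$ of centroids removed so far and call the components of $P-Z$ *pieces*.

> Set $Z:=\emptyset$ and $R:=\emptyset$. Perform $18k(\lceil\log_2n'\rceil+2)+1$ rounds as follows.
>
> 1. Add to $R$ the bottlenecks of every segment of the skeleton $\bar Z$ of $Z$.
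> 2. Drop the bounds of all hidden arcs outside $R$. Run the sparse algorithm on this relaxation, answering its queries on $H(R)$.
> 3. If it returns a circulation that respects all the original bounds, record it.
> 4. Add to $Z$ the centroid of every piece containing a marked node.
>
> Return the cheapest recorded circulation.

**Figure 3:** Expansion algorithm

The relaxation need not be $k$-sparse, or even bounded. The next proof shows that a run can go wrong only by marking a node near one of a few arcs.

**Proposition 6** *Some round records an optimal circulation. Throughout the algorithm, $|R|\le k^{O(1)}\log m$.*

**Proof.** Call a hidden arc *essential* if it is binding, or is a bottleneck for the skeleton of the ends of the tight arcs. There are at most $9k$ essential arcs.

Let $\mathcal I'$ be the instance that keeps only the bounds of expanded and essential arcs. It is $k$-sparse with the same $\boldsymbol\pi^*$ and the same optimal value. Its optimal circulations use only tight visible arcs. By (C), they respect all the original bounds, and so they are optimal for the original instance.

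Call a round *clean* if no cell of $\bar Z$ contains both a marked node and an end of an essential arc. We claim that the run in a clean round is also a legitimate run on $\mathcal I'$.

Let $e\notin R$ be essential. An arc with both ends in $\bar Z$ is a segment by itself and is expanded. Hence $e$ has an end in a cell $Q$, and $Q$ contains no marked node. Since $Q$ has at most two neighbors, it contains no node of the skeleton of the marked nodes either. In particular, it contains no terminal of the run. This has two consequences.

- By (C), every vector feasible for one of the flow problems of the run is zero on $e$, or is constant along the segment containing $e$. In the first case, the bounds of $e$ hold because they contain zero. In the second, they follow from the bounds of the expanded bottlenecks. Both statements survive the shift by $\mathbf x^J$ and the rounding in a phase. These flow problems thus have the same feasible solutions in the relaxation and in $\mathcal I'$.
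- A returned walk that uses $e$ crosses the entire segment, including its bottleneck in that direction. It therefore has the same width in $\mathcal I'$. No walk is wider in $\mathcal I'$ than in the relaxation, so every answer to (W1) or (W2), including the answer that no walk exists, is valid for $\mathcal I'$.

The claim follows by induction over the run. By Proposition 5, a clean round records an optimal circulation.

Each cell lies within a piece. A round that is not clean therefore splits the piece containing one of the at most $18k$ ends of essential arcs. This happens at most $\lceil\log_2n'\rceil+2$ times per end, so some round is clean. Finally, each round adds $k^{O(1)}$ nodes to $Z$ and creates $k^{O(1)}$ segments, which bounds $|R|$. □

### 5.2 Complexity analysis

**Theorem 1** *Given a feasible instance of (1), a number $k$ and a $k$-close basis, an optimal flow can be computed deterministically in strongly polynomial time $O(m+k^{O(1)})$. The algorithm uses $O(k\log m)$ contracted networks with at most $k^{O(1)}\log m$ nodes each. In particular, for some absolute constant $\gamma>0$, an $m^\gamma$-close basis yields an optimal flow in $O(m)$ time.*

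**Proof.** Correctness and the network sizes follow from Section 2.2 and Proposition 6.

Number the nodes of $P$ in preorder. Apart from the centroid decomposition, the rounds need only two kinds of access to the instance.

- *Tree queries* ask for a lowest common ancestor, a node at a given position on a path, or a bottleneck of a path. They suffice to build skeletons and to check the bounds in Step 3.
- *Rectangle queries* ask for a cheapest visible arc with its tail in one preorder interval and its head in another. The subtrees below the arcs of $R$ cut the preorder into at most $2|R|+1$ intervals, each inside one component of $P\setminus R$. Hence $O(|R|^2)$ such queries give $H(R)$.

All other work in a round takes place on the skeleton of the ends of the arcs of $H(R)$. The linear programs have constraint matrices with entries in $\{0,\pm1\}$. By Tardos (1986), such programs are solved in a number of operations polynomial in their dimensions. A residual capacity above $9\nu B$ units never limits a move or a walk in a phase and need not be rounded. Smaller ones are rounded by binary search. The rounds thus take $(k\log m)^{O(1)}$ operations and queries in total.

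For rational data, choosing basic solutions keeps all numbers of polynomial length. Indeed, each of the $k^{O(1)}$ steps of a run multiplies a common denominator by an integer of $k^{O(1)}$ bits, and each run restarts from the input data.

A centroid decomposition is built in $O(m)$ time (Della Giustina et al. 2019). A heavy-path decomposition (Sleator and Tarjan 1983), with a balanced tree on each path, is also built in $O(m)$ time and answers tree queries in $O(\log^2m)$ time.

For rectangle queries, bucket sort the visible arcs once by tail and once by head. Cut each order into $\lceil m^{1/3}\rceil$ nearly equal blocks, and tabulate a cheapest arc for each pair of blocks. This takes $O(m)$ time. A query scans the table and at most four partial blocks in $O(m^{2/3})$ time.

The total time is $O(m)+(k\log m)^{O(1)}m^{2/3}$. Either the second term is $O(m)$, or $m\le k^{O(1)}$, which gives the bound. For the last statement, take $k=\max\{2,\lceil m^\gamma\rceil\}$ with $\gamma$ small enough. □

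### 5.3 Reoptimization

The linear term is spent on preparing the data structures and writing the output. It can be shared among many scenarios, each described relative to the same original instance.

**Theorem 2** *An instance of (1) with a feasible basis can be preprocessed in $O(m\log m)$ time so that the following holds. Suppose we are given $k$ and changes to the costs, bounds or supplies of at most $k$ arcs and nodes. If the changed instance is feasible and the basis is $k$-close for it, an optimal flow is found deterministically in $(k\log m)^{O(1)}$ time. It is returned as a list of flow changes on $O(k)$ arcs and tree paths.*

**Proof.** Build the structures of Theorem 1 for the original instance, using a range tree for the rectangle queries. A range tree takes $O(m\log m)$ time to build and $O(\log^2m)$ time per query (de Berg et al. 2008). It remains to carry out Proposition 1 and to answer queries for the changed instance.

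Let $Y$ be the skeleton of the root, the changed nodes and the ends of the changed arcs. On $P$, the basic solution changes by a constant along each segment of $Y$ and is unchanged elsewhere. Since the original basis is feasible, $I_v=\{0\}$ off these segments. Along a segment, $I_v$ is a running intersection of bounds, so the next break is found by binary search with tree queries. There are at most $2k$ breaks. The resulting feasible flow differs from the original one by a constant on each of $O(k)$ tree paths and arcs. A bottleneck query thus splits into $O(k)$ original queries and explicitly changed arcs.

The potentials of $P$ change by a constant on each of $O(k)$ preorder intervals. In residual form, every visible arc has a tail of its own, and we make the tail of each changed arc a separate interval. A rectangle then splits into $O(k^2)$ rectangles, within each of which all costs change by a common constant. The cheapest arc of each is found in the original structure.

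The $O(k)$ artificial arcs are handled explicitly. Their subdivision nodes are leaves of $P$ and add at most one level to the centroid decomposition, which the number of rounds allows for. The expansion algorithm therefore takes $(k\log m)^{O(1)}$ time. Its output uses $O(k)$ visible arcs, and (C) gives the stated description. □

## 6 Conclusion

When a basis misjudges at most $k$ arcs, the contracted network never needs more than $k^{O(1)}\log m$ nodes. The reason is that the number of arcs retrieved by the sparse algorithm does not depend on the size of the network it runs on. Expanding only near those arcs is then affordable, and every unsuccessful round narrows down the location of an essential arc. The remaining arcs matter only through dominance and bottleneck queries, which makes exact reoptimization in sublinear time possible.

Two limitations remain. The algorithm does not verify that the basis is $k$-close, and it returns no dual solution, so a separate negative cycle test is needed when the assumption is in doubt. The polynomial in $k$ is also far too large for practical use. It would be interesting to know whether contracted networks with $O(k\log m)$ nodes suffice.

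## References

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

F. Barahona and É. Tardos. Note on Weintraub's minimum-cost circulation algorithm. *SIAM Journal on Computing*, 18(3):579–583, 1989.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Journal of the ACM*, 72(3), 2025.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

S. Davies, B. Moseley, S. Vassilvitskii, and Y. Wang. Predictive flows for faster Ford-Fulkerson. In *ICML*, 2023.

M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*. Springer, 3rd edition, 2008.

D. Della Giustina, N. Prezza, and R. Venturini. A new linear-time algorithm for centroid decomposition. In *SPIRE*, 2019.

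M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. In *NeurIPS*, 2021.

J. B. Gauthier, J. Desrosiers, and M. E. Lübbecke. A strongly polynomial Contraction-Expansion algorithm for network flow problems. *Computers & Operations Research*, 84:16–32, 2017.

A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM*, 36(4):873–886, 1989.

A. Graur, H. Jiang, and A. Sidford. Sparse submodular function minimization. In *FOCS*, 2023.

J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993.

A. Polak and M. Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.

S. Sakaue and T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. In *NeurIPS*, 2022.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

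É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3):247–255, 1985.

É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18(3):123–128, 1984.
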